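# AN APPROXIMATION SCHEME FOR THE GLOBAL DESIGN OF FIXED ORDER COMPENSATORS SUBJECT TO SINGULAR VALUE INEQUALITIES OVER A FREQUENCY RANGE

Claude

*Autonomous unpublished manuscript*

## Abstract

Descent methods for design subject to singular value inequalities can stop at local solutions. This paper presents a deterministic global algorithm for discrete time compensators of prescribed order. Given a bound on the closed loop gain, it either returns a stabilizing compensator of at most that order which meets the specifications within a tolerance, or establishes that none meets them exactly. When lower bounds on singular values are imposed, the latter conclusion covers only compensators for which the matrices concerned obey a given slope bound.

For fixed tolerance, gain bound and number of compensator inputs and outputs, the running time is polynomial in the order, the length of the input and a bound on the slope of the normalized frequency response data. In particular, optimal $H^\infty$ order reduction of normalized finite impulse response systems of fixed matrix size has an additive polynomial time approximation scheme.

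## 1. Introduction

Polak and Wardi [P.1] posed the design of a compensator of predetermined structure as an optimization problem with upper and lower bounds on singular values over a frequency range. They gave an algorithm whose accumulation points are stationary. Later nonsmooth methods [A.2, B.3] have made this approach practical, but their guarantees are also local. When such a method fails, the designer cannot tell whether the order or the starting point is at fault.

The global problem is difficult because of the restriction on the order. Full order $H^\infty$ synthesis reduces to linear matrix inequalities, whereas a lower order adds a rank constraint [G.1]. Static output feedback is NP-hard when the numbers of inputs and outputs grow [B.2, L.1]. Even with one input and one output, Ghane and Hassibi [G.3] have shown that exact $H^\infty$ approximation by a system of order $k$ is NP-hard. The algorithm they obtain from real algebraic geometry has an exponent proportional to $k$. Hankel norm approximation [G.4] is efficient, but it is not optimal in the $H^\infty$ norm. To our knowledge, no algorithm polynomial in $k$ was known to achieve every fixed accuracy, even for scalar finite impulse response data.

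In this paper we present such an algorithm, for any fixed number of compensator inputs and outputs and any fixed bound on the closed loop gain. It does not increase the order. Its running time is also polynomial in a bound $\Lambda$ on the slope of the data, and for normalized finite impulse response data one may take $\Lambda$ to be the degree.

The algorithm solves the problem separately over frequency intervals and then joins the solutions. Two facts make this possible. First, lossless transfer functions which nearly agree can be joined without adding states. Second, at well chosen frequencies the required agreement can be enforced by a message of logarithmic length, so that all messages can be tried.

We use several classical ideas: lossless embedding [A.1], the topological interpretation of the McMillan degree [M.1], the gluing of holomorphic matrices and its $\bar\partial$ form [C.1, B.1], and the Carleson measure estimate for bounded analytic functions [G.2]. Dynamic programming over a dissection with coarsely described boundaries is in the spirit of Arora's approximation schemes [A.3].

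## 2. The problem and its reduction

We use the delay variable $z$. A rational matrix is *stable* if it has no pole in $|z|\le1$, and its *order* is its McMillan degree. The norm $\|\cdot\|$ is the largest singular value, and $\|\cdot\|_\infty$ is its maximum over $|z|\le1$. All numerical data are rational, with frequencies given as multiples of $\pi$.

Consider finitely many plants, indexed by $\nu$ and given in fractional form:
$$H^e_\nu\,\mathbf e=H^w_\nu\,\mathbf w+H^c_\nu\begin{bmatrix}\mathbf u\\ \mathbf y\end{bmatrix}.$$
Here $H_\nu=[H^e_\nu,H^w_\nu,H^c_\nu]$ is real, rational and stable, and there is one equation for each component of the outputs $\mathbf e$ and $\mathbf y$. The control $\mathbf u$ has dimension $m_u$ and the measurement $\mathbf y$ has dimension $m_y$. Several specifications on one plant are expressed by repeating it with different $\mathbf w$ and $\mathbf e$.

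A compensator $\mathbf u=K\mathbf y$ is a real rational matrix with no pole at $0$. Write $K=X_uX_y^{-1}$, with stable right coprime factors stacked in a matrix $X$, and put
$$E_\nu(z,X)=[\,H^e_\nu(z),\ -H^c_\nu(z)X\,].$$
The compensator *stabilizes* plant $\nu$ if $E_\nu(z,X(z))$ is invertible for $|z|\le1$. The closed loop matrix and the *closed loop gain* are then
$$G_\nu(K)=[I,\,0]\,E_\nu^{-1}H^w_\nu,\qquad \Gamma_\nu(K)=\|\operatorname{diag}(I,X)E_\nu^{-1}\|_\infty .$$
Neither depends on the choice of $X$. If the plant is given by normalized coprime factors and $\mathbf e$ is absent, $1/\Gamma_\nu(K)$ is the usual coprime factor stability margin [Z.1].

Given $k\ge1$, $\Gamma\ge1$ and $\Lambda\ge1$, we call $K$ *admissible* if:

(a) it has order at most $k$, stabilizes every plant, and satisfies $\Gamma_\nu(K)\le\Gamma$ for all $\nu$;

(b) for all $\nu$ and all $\omega\in[0,\pi]$, every singular value $\sigma$ of $G_\nu(K)(e^{i\omega})$ satisfies
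$$\ell_\nu(\omega)\le\sigma\le u_\nu(\omega);$$

(c) $\|G_\nu(K)'\|_\infty\le\Lambda$ for those $\nu$ for which $\ell_\nu$ is not identically zero.

Condition (c) is void when there are only upper bounds. Away from the frequency range of interest one takes $\ell_\nu=0$ and $u_\nu=\Gamma$.

**Assumption 2.1:** $\|H_\nu\|_\infty\le1$ and $\|H'_\nu\|_\infty\le\Lambda$. The functions $\ell_\nu,u_\nu$ are continuous and piecewise linear, with values in $[0,\Gamma]$ and slopes of modulus at most $\Lambda$. ¤

If $H_\nu$ is a polynomial of degree $d$, Bernstein's inequality gives $\|H'_\nu\|_\infty\le d$. If it has order $d$ and its state matrix has spectral radius at most $1-1/\tau$, Fact 1 of Appendix A gives $\|H_\nu'\|_\infty\le2d\tau$.

**Theorem 2.1:** Suppose that Assumption 2.1 holds. Let $\varepsilon\in(0,1)$ and $m=m_u+2m_y$. There is a deterministic algorithm which either reports correctly that no compensator is admissible, or returns a compensator satisfying (a) and (b) with $\Gamma,\ell_\nu,u_\nu$ replaced by $\Gamma+\varepsilon$, $\ell_\nu-\varepsilon$, $u_\nu+\varepsilon$. Its running time is at most
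$$(2k\Lambda\Gamma/\varepsilon)^{O(m^2\log^2(m\Gamma/\varepsilon))}\tag{2.1}$$
times a polynomial in the length of the input. ¤

The exponent does not depend on $k$, on the orders of the plants, or on their number. The returned compensator is not claimed to satisfy (c).

We obtain Theorem 2.1 from a simpler problem. Let $N\ge\max\{k,2\}$ be an integer. Let $v(z,X)$ be a real function, defined for $|z|\le1$ and complex $p\times q$ matrices with $\|X\|\le4$, such that
$$v(\bar z,\bar X)=v(z,X),\qquad |v(z_1,X_1)-v(z_2,X_2)|\le N|z_1-z_2|+\|X_1-X_2\|.\tag{2.2}$$

> **P:** Find a real rational $X$ of order at most $k$, with no pole in $|z|<(1-1/N)^{-1}$, such that $\|X\|_\infty\le1$ and $v(z,X(z))\le0$ for $|z|\le1$.

**Theorem 2.2:** Suppose that (2.2) holds. Let $m=p+q$ and $\varepsilon\in(0,1)$. Algorithm 3.1 either reports correctly that P has no solution, or returns a real stable $X$ of order at most $k$ with $\|X\|_\infty\le4$ and $v(z,X(z))\le\varepsilon$ for $|z|\le1$. It uses
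$$(N/\varepsilon)^{O(m^2\log^2(m/\varepsilon))}\tag{2.3}$$
bit operations and evaluations of $v$, each accurate to a fixed fraction of $\varepsilon$. ¤

We prove Theorem 2.2 in Section 3 and deduce Theorem 2.1 in Section 4.

## 3. An algorithm for solving P

The letter $C$ denotes absolute constants. We work in the upper half plane of $\zeta=x+iy$. With the bar denoting entrywise conjugation and $dA$ denoting area, put
$$f^\sharp(\zeta)=\overline{f(-\bar\zeta)},\qquad Tf(\zeta)=\frac1\pi\int\frac{f(w)}{\zeta-w}\,dA(w),\qquad |T|f(\zeta)=\frac1\pi\int\frac{\|f(w)\|}{|\zeta-w|}\,dA(w).$$
If $f$ is bounded with compact support, then $Tf$ is continuous, vanishes at infinity, belongs to $W^{1,2}_{\rm loc}$, and satisfies $\bar\partial Tf=f$ [A.4, Ch. 4].

We begin with the lemma which produces a rational matrix of known order from an approximately analytic one.

**Lemma 3.1:** Let $F=F^\sharp$ be a Lipschitz $m\times m$ matrix function on the closed upper half plane. Suppose that $\|F\|\le3$, that $F$ is unitary on $\mathbb R$, and that $F$ is constant outside a bounded set. Extend $\mu=\bar\partial F$ by zero, and put
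$$\alpha=\sup_{\mathbb C}\|T\mu\|,\qquad \beta=\sup_{\mathbb C}|T|\mu .$$
If $\alpha+\alpha\beta$ is below an absolute constant, there is a rational matrix $\hat\Theta=\hat\Theta^\sharp$ with
$$\|\hat\Theta-F\|\le C(\alpha+\alpha\beta)$$
on the closed upper half plane. Its order is at most the winding number of $\det F$ along $\mathbb R$.

**Proof:** In the upper and lower half planes, respectively, define
$$V=\begin{bmatrix}F\\I\end{bmatrix},\quad\Omega=\begin{bmatrix}0&\mu\\0&0\end{bmatrix};\qquad\quad W=\begin{bmatrix}I\\F(\bar\zeta)^*\end{bmatrix},\quad\Omega=\begin{bmatrix}0&0\\\mu(\bar\zeta)^*&0\end{bmatrix}.$$
Then $\bar\partial V=\Omega V$ and $\bar\partial W=\Omega W$, while $V=WF$ on $\mathbb R$.

The nonzero blocks of $Z=T\Omega$ are $T\mu(\zeta)$ and $(T\mu(\bar\zeta))^*$, so $\|Z\|\le\alpha$. Also $|T|\Omega\le2\beta$. Hence the linear operator in the equation
$$M_0=I+T\big(M_0Z\Omega(I-Z)^{-1}\big)\tag{3.1}$$
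has norm at most $4\alpha\beta\le1/2$ on bounded continuous matrix functions. Let $M_0$ be the unique solution and put $M=M_0(I-Z)$. Then
$$\bar\partial M=M_0Z\Omega-M_0\Omega=-M\Omega,\qquad M(\infty)=I,\qquad\|M-I\|\le C(\alpha+\alpha\beta).$$
Since $\Omega^\sharp=-\Omega$ and $(Tf)^\sharp=-T(f^\sharp)$, uniqueness gives $M^\sharp=M$.

It follows that $MV$ and $MW$ are analytic in their half planes and continuous on the closures, including infinity. Denote their upper and lower blocks by $V_1,V_2$ and $W_1,W_2$. The matrix $V_2$ is close to $I$, and on $\mathbb R$ we have $V_1=W_1F$ and $V_2=W_2F$. Thus $V_1V_2^{-1}$ and $W_1W_2^{-1}$ agree on $\mathbb R\cup\{\infty\}$. By Morera's theorem they define a meromorphic matrix $\hat\Theta$ on the sphere. This matrix is rational and has the required symmetry and distance from $F$.

All its poles lie in the lower half plane. By the local Smith form of $W_2$, its order is at most the number of zeros of $\det W_2$ there. On $\mathbb R$ we have $\det W_2=\det V_2/\det F$, and $\det V_2$ has winding number zero. By the argument principle, the number of zeros is the winding number of $\det F$. ¤

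The lemma does not require $\beta$ to be small. We shall use $L$ scales, and obtain $\alpha=O(\delta/\sqrt L)$ and $\beta=O(\delta\sqrt L)$.

Let $\delta=\varepsilon/C_0$, where $C_0$ is a large absolute constant, chosen last. Put $h_n=(0.99)^n$, and let $L\ge4$ be the least perfect square for which
$$h_L\le\frac{\eta^2}{1000N^4},\qquad\text{where }\eta=\delta L^{-7/2}.\tag{3.2}$$
Then $L=O(\log(N/\delta))$. Define the graded tolerances
$$\delta_j=\delta j^2L^{-5/2},\qquad 1\le j\le L,\tag{3.3}$$
so that $\delta_1=L\eta$ and $\delta_L=\delta/\sqrt L$. We identify the half plane with the disc by
$$z=\frac{i\kappa-\zeta}{i\kappa+\zeta},\qquad\kappa=\frac{\eta}{40N^2}.$$
Real rational matrices in $z$ correspond to those fixed by $\sharp$. Moreover,
$$|dz/d\zeta|\le2/\kappa,\qquad |z+1|\le4\kappa\ \text{ if }|\zeta|\ge1/2.\tag{3.4}$$
For an $m\times m$ matrix $P$, we write $v(\zeta,P)$ for the value of $v$ at $z(\zeta)$ and the upper left $p\times q$ block of $P$.

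Next we decompose the frequency axis. Let $g=1/\lceil1000/h_L\rceil$. A *subdivision* is a chain
$$\{0,1\}=S_0\subset S_1\subset\dots\subset S_L\subset g\mathbb Z\cap[0,1]$$
such that, for $n\ge1$, consecutive points of $S_n$ are between $h_n/100$ and $3h_n/100$ apart.

The intervals between consecutive points of $S_n$ are the *cells of level $n$*. Under inclusion the cells form a tree with root $[0,1]$. Each cell has at most $101$ children, and the leaves are the cells of level $L$. A point $a\in S_L\setminus S_0$ is a *cut*. If it first appears in $S_{n(a)}$, its *age* at level $n$ is $j=n-n(a)+1$.

Let $B(a,n)$ be the closed disc with centre $a+ih_n$ and radius $h_n/10$. For a cell $Q$ of level $n$, let $B_Q$ be the union of the discs $B(x,n)$, $x\in Q$.

Fix a nondecreasing piecewise polynomial $C^2$ function $\chi$, with rational coefficients, such that $\chi(t)=0$ for $t\le-1$ and $\chi(t)+\chi(-t)=1$. Put
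$$\chi_a(\zeta)=\chi\big(100(x-a)/y\big).$$
Define a nonnegative partition of unity $\psi_0(y),\dots,\psi_{L+1}(y)$ as follows. We set $\psi_0=1$ for $y\ge1$ and $\psi_{L+1}=1$ for $y\le h_{L+1}$. On $[h_{n+1},h_n]$, $\psi_n$ rises from $0$ to $1$ as a rescaled copy of $\chi$, and $\psi_{n+1}=1-\psi_n$. For $1\le n\le L$ let
$$\lambda_{a,n}(P)=T(\psi_nP\,\bar\partial\chi_a)(a).$$
The integrand is supported in $B(a,n)$, and
$$\|\lambda_{a,n}(P)\|\le C\max_{B(a,n)}\|P\|.\tag{3.5}$$

Let $C_1$ be a large absolute constant. A *lattice matrix* is an $m\times m$ matrix whose entries have real and imaginary parts in $(\eta/(C_1m))\mathbb Z$. A *patchwork* consists of a subdivision and the following data.

(i) Each $a\in S_L$ carries a lattice matrix $U_a$ with $\|U_a^*U_a-I\|\le\eta$. The matrices $U_0$ and $U_1$ are real.

(ii) Each cell $Q=[a,b]$ of level $n\ge1$ carries a *piece* $P_Q$. This is a polynomial in $(\zeta-a-ih_n)/h_n$, of degree at most $C_1\log(1/\eta)$, whose coefficients are lattice matrices of norm at most $2$. The piece of the root is the constant $U_1$.

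(iii) For each endpoint $a$ of $Q$ which is a cut, $Q$ carries a lattice matrix $t_{Q,a}$ of norm at most $C_1L$.

(iv) Each cut $a$ carries a *label*. This is a sequence of matrix polynomials $R_{a,n}$ and matrices $s_{a,n}$, for $n(a)\le n\le L$.

The patchwork is *valid* if $v(\infty,U_1)\le2\delta$ and each cell $Q$ of level $n\ge1$, with parent $Q'$, satisfies
$$v(\zeta,P_Q(\zeta))\le2\delta,\qquad\|P_Q-P_{Q'}\|\le\eta\quad\text{on }B_Q,\tag{3.6a}$$
$$\|P_Q-U_a\|\le\eta\quad\text{on }B_Q,\text{ if }n=L\text{ and }a\text{ is an endpoint of }Q,\tag{3.6b}$$
$$\|P_Q-P_Q^\sharp\|\le\eta\ \text{ on }B(0,n)\text{ if }0\in Q,\qquad\|P_Q-U_1\|\le\eta\ \text{ on }B(1,n)\text{ if }1\in Q.\tag{3.6c}$$
In addition, for each endpoint $a$ of $Q$ which is a cut of age $j$, we require
$$\|P_Q-R_{a,n}\|\le\delta_j\quad\text{on }B(a,n),\qquad\|t_{Q,a}-s_{a,n}\|\le\delta_j,\tag{3.6d}$$
$$\|t_{Q,a}-t_{Q',a}-\lambda_{a,n}(P_Q)\|\le\eta,\tag{3.6e}$$
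where $t_{Q',a}=0$ if $j=1$. The patchwork is *nearly valid* if all these inequalities hold with their right sides doubled. Note that the pieces on the two sides of a cut are each compared with its label, and never with one another.

The *cost* of a leaf $[a,b]$ is a multiple of $g$, computed by a fixed rule, which is within $g$ of
$$\pi^{-1}\operatorname{Im}\operatorname{tr}\log(U_a^{-1}U_b).$$
The logarithm is the principal one, which is defined because of (3.6b). The cost of a patchwork is the sum of the costs of its leaves.

The following propositions are proved in Appendices A, B and C, respectively.

**Proposition 3.1:** In time $\exp(O(m^2L\log^2(m/\delta)))$ one can generate a list of labels with the following property. If P has a solution, there is a valid patchwork of cost at most $k+1/10$ whose labels belong to the list. ¤

**Proposition 3.2:** A nearly valid patchwork determines a function $F$ which satisfies the hypotheses of Lemma 3.1 with
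$$\alpha\le C\delta/\sqrt L,\qquad\beta\le C\delta\sqrt L.$$
Furthermore, $v(\zeta,F(\zeta))\le C\delta$ on the closed upper half plane, and the winding number of $\det F$ is within $1/10$ of the cost. ¤

**Proposition 3.3:** Suppose that the patchwork in Proposition 3.2 has cost at most $k+1/10$. Let $\hat X(z)$ be the upper left $p\times q$ block of the matrix $\hat\Theta$ given by Lemma 3.1. In time $(mN/\delta)^{O(1)}$ one can compute a real stable $X$ of order at most $k$, with rational coefficients, such that $\|X-\hat X\|_\infty\le C\delta$. ¤

We can now state the algorithm. The *state* of a cell $Q$ consists of its level, its endpoints and its piece, together with $U_a$ for each endpoint $a$. If $a$ is a cut, the state also includes $n(a)$, the label of $a$ and $t_{Q,a}$.

A sequence of states of level $n+1$ *refines* a state of level $n$ if their intervals partition its interval and the data attached to points are consistent. Consistency means that $U_a$, $n(a)$ and the label of $a$ agree wherever $a$ occurs, and that $n(a)=n+1$ at new points.

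Each inequality in the definition of validity is tested by sampling and quadrature. The test must accept if the inequality holds, and must reject if it fails with the right side doubled. The functions tested have Lipschitz constants $(N/\delta)^{O(1)}$, so grids of polynomial size suffice.

**Algorithm 3.1**

**Data:** $v,\ p,\ q,\ k,\ N,\ \varepsilon$.

**Step 0:** Generate the list of Proposition 3.1 and all states with labels in this list. Discard those which fail a test involving only that state.

**Step 1:** Assign to each remaining state of level $L$ the cost of its leaf.

**Step 2:** For $n=L-1,\dots,0$, assign to each state of level $n$ the least total cost of a sequence which refines it and passes the tests relating parent and child. Record a minimizing sequence. If there is none, assign $+\infty$.

**Step 3:** If no root state has cost at most $k+1/10$, report that P has no solution and stop.

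**Step 4:** Recover a patchwork of least cost, and return the matrix $X$ of Proposition 3.3. ¤

**Proof of Theorem 2.2:** Every condition on a patchwork involves only a cell, or a cell and its parent. By induction on the level, Step 2 therefore finds the least cost of a patchwork which has labels in the list and passes all tests. If P has a solution, Proposition 3.1 shows that the algorithm does not stop in Step 3.

A patchwork found in Step 4 is nearly valid. By Proposition 3.2, $\alpha+\alpha\beta\le C\delta$ and the winding number of $\det F$ is at most $k$. By Lemma 3.1 and Proposition 3.3, the output has order at most $k$ and is within $C\delta$ of the upper left block of $F$. Thus $\|X\|_\infty\le4$ and $v(z,X(z))\le C\delta\le\varepsilon$, provided $C_0$ is large enough.

There are $e^{O(L)}$ intervals. There are $\exp(O(m^2\log^2(mL/\delta)))$ choices for the piece and the lattice matrices in a state. Including the two labels, the number of states is $\exp(O(m^2L\log^2(m/\delta)))$. Step 2 examines tuples of at most $102$ states. Since $L=O(\log(N/\delta))$, we obtain (2.3). ¤

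## 4. The design problem

**Proof of Theorem 2.1:** Let $p=m_u+m_y$ and $q=m_y$. Put
$$\theta=\frac{\varepsilon}{100\Gamma^2},\qquad N_0=\lceil C_2\Lambda/\theta\rceil^2,\qquad\phi(z)=\max\{0,\,1-N_0(1-|z|)\},$$
where $C_2$ is a large absolute constant. We regularize the closed loop matrix by setting
$$\tilde G_\nu(z,X)=[I,\,0]\,E_\nu^*(E_\nu E_\nu^*+\theta^2I)^{-1}H^w_\nu .$$
If $\sigma_{\min}(E_\nu)\ge1/(2\Gamma)$, the singular value decomposition of $E_\nu$ gives
$$\|\tilde G_\nu-[I,\,0]E_\nu^{-1}H_\nu^w\|\le8\theta^2\Gamma^3\le\varepsilon/100.\tag{4.1}$$
With $\omega=|\arg z|$, let $\tilde v(z,X)$ be the largest, over all $\nu$, of the numbers
$$\|X\|-1,\qquad\Gamma^{-1}-\theta-\sigma_{\min}(E_\nu),$$
$$\phi(z)\big(\sigma_{\max}(\tilde G_\nu)-u_\nu(\omega)-\varepsilon/2\big),\qquad\phi(z)\big(\ell_\nu(\omega)-\varepsilon/2-\sigma_{\min}(\tilde G_\nu)\big).$$
For $\|X\|\le4$, this function has a Lipschitz constant $\Lambda_1=C\theta^{-4}$ in $X$. Hence $v=\tilde v/\Lambda_1$ satisfies (2.2) for some $N=(2k\Lambda\Gamma/\varepsilon)^{O(1)}$ with $N\ge\max\{k,N_0\}$. It can be evaluated to the required accuracy in polynomial time.

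Suppose that $K$ is admissible. It has a real normalized right coprime factorization $X^0$ of order at most $k$ [Z.1]. Since $X^0$ is isometric on the circle, $\|E_\nu(z,X^0(z))^{-1}\|\le\Gamma$ there, and hence throughout the disc. Put $\rho=1-1/N_0$ and $X(z)=X^0(\rho z)$. We claim that $X$ solves P.

The conditions on its order, norm and poles are clear. Since $\|H_\nu(z)-H_\nu(\rho z)\|\le\Lambda/N_0$, we have $\sigma_{\min}(E_\nu(z,X(z)))\ge\Gamma^{-1}-\theta$. With (4.1), the same estimate gives
$$\|\tilde G_\nu(z,X(z))-G_\nu(K)(\rho z)\|\le\varepsilon/100+C\Gamma^2\Lambda/N_0\le\varepsilon/4.$$
Where $\phi(z)>0$ we have $|\rho z|\ge1-2/N_0$. The Poisson formula and the slope bound on $u_\nu$ then give
$$\|G_\nu(K)(\rho z)\|\le u_\nu(\omega)+C\Lambda/\sqrt{N_0}\le u_\nu(\omega)+\varepsilon/4.$$
If $\ell_\nu$ is not identically zero, condition (c) gives
$$\sigma_{\min}(G_\nu(K)(\rho z))\ge\ell_\nu(\omega)-2\Lambda/N_0\ge\ell_\nu(\omega)-\varepsilon/4 .$$
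Thus $\tilde v(z,X(z))\le0$, which proves the claim.

Now apply Theorem 2.2 with tolerance $\theta/(2\Lambda_1)$. If it reports that P has no solution, no compensator is admissible. Otherwise we obtain $X$ with $\tilde v\le\theta/2$. A small rational change of its constant term makes $X_y(0)$ invertible while keeping $\tilde v\le\theta$.

The compensator $K=X_uX_y^{-1}$ can be realized on the state space of $X$, so its order is at most $k$. Since $\sigma_{\min}(E_\nu)\ge\Gamma^{-1}-2\theta$ on the disc, the factors are coprime, $K$ stabilizes every plant, and
$$\Gamma_\nu(K)\le\frac{1+\theta}{\Gamma^{-1}-2\theta}\le\Gamma+\varepsilon .$$
On the circle $\phi=1$, so (b) holds within $\varepsilon/2+\theta+\varepsilon/100<\varepsilon$. Finally, (2.3) gives (2.1). ¤

**Corollary 4.1:** Consider one plant satisfying Assumption 2.1, and suppose that some compensator satisfies (a). Let $\gamma^*$ be the infimum of $\|G_1(K)\|_\infty$ over all such compensators. Within the time bound of Theorem 2.1 one can compute a stabilizing $K$ of order at most $k$ with
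$$\Gamma_1(K)\le\Gamma+\varepsilon,\qquad\|G_1(K)\|_\infty\le\gamma^*+\varepsilon.$$

**Proof:** Note that (a) implies $\|G_1(K)\|_\infty\le\Gamma$. Apply Theorem 2.1 with tolerance $\varepsilon/2$, $\ell_1=0$ and $u_1=\min\{\Gamma,j\varepsilon/2\}$, for $j=0,1,\dots$. Return the first compensator found. ¤

**Corollary 4.2:** Let $G$ be a real stable rational $p\times q$ matrix with $\|G\|_\infty\le1$ and $\|G'\|_\infty\le\Lambda$. Let $e_k$ be the infimum of $\|G-R\|_\infty$ over all real stable $R$ of order at most $k$, and put $m=p+q$. One can compute such an $R$ with $\|G-R\|_\infty\le e_k+\varepsilon$ in time
$$(2k\Lambda/\varepsilon)^{O(m^2\log^2(m/\varepsilon))}$$
times a polynomial in the length of the input. If $G$ is a polynomial of degree $d\ge1$, one may take $\Lambda=d$.

**Proof:** Let $N=\max\{k,\lceil4\Lambda/\varepsilon\rceil\}$ and $v(z,X)=(\|G(z)-2X\|-\gamma)/2$. Choose $R$ of order at most $k$ with error at most $\min\{1,e_k+\varepsilon/4\}$. Then $\frac12R((1-1/N)z)$ solves P whenever $\gamma\ge e_k+\varepsilon/2$. Apply Theorem 2.2 with tolerance $\varepsilon/8$ for $\gamma=0,\varepsilon/4,\varepsilon/2,\dots$, and return twice the first matrix found. ¤

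## 5. Conclusion

For a fixed number of loops, a fixed gain bound and a fixed tolerance, a prescribed compensator order does not prevent global design in polynomial time, provided the slope of the data is polynomially bounded. For upper bounds on singular values, the result is compared with every compensator of that order which meets the gain bound. For lower bounds, the comparison is with those which also satisfy (c).

The error is additive, and the running time is polynomial in $\Lambda$ rather than in $\log\Lambda$. The constants are far too large for the algorithm to replace descent methods in practice. We leave open whether the dependence on $\Lambda$ can be made polylogarithmic, and whether the exponent can be made independent of $\varepsilon$.

## Appendix A: Proof of Proposition 3.1

The proof rests on three facts.

**Fact 1:** Let $X$ be a real stable $p\times q$ matrix of order at most $k$, with $\|X\|_\infty<1$. Suppose that its minimal state matrix has spectral radius at most $1-1/N$. Then $X$ is the upper left block of a real stable $m\times m$ matrix $\Theta$ of the same order, unitary on the circle, with $\|\Theta'\|_\infty\le2kN$.

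**Proof:** This is the standard lossless embedding. Let $\Sigma$ be the block matrix of a minimal real realization of $X$. By the Riccati equation form of the bounded real lemma [Z.1, Ch. 21], the state coordinates can be chosen so that $I-\Sigma^T\Sigma$ is positive semidefinite of rank $q$. Append $q$ rows to make $\Sigma$ an isometry, and then $p$ columns to make it orthogonal. The result realizes $\Theta$ with the same state matrix.

In the Blaschke–Potapov factorization of $\Theta$ there are at most $k$ factors of order one. Their zeros have modulus at most $1-1/N$. Each factor is contractive in the disc and has derivative of norm at most $2N$. ¤

From now on let $X$ solve P. Apply Fact 1 to $(1-\delta)X$, and regard $\Theta$ as a function of $\zeta$. Then $v(\zeta,\Theta(\zeta))\le\delta$, and $\det\Theta$ has winding number at most $k$. Put
$$o_n(a)=\max\{\|\Theta(\zeta)-\Theta(a+ih_n)\|:\ |\zeta-a-ih_n|\le h_n/2\}.$$

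**Fact 2:** For $1\le n_0\le L$, every interval $J$ of length $h_{n_0}/100$ contains a point $a\in g\mathbb Z$ with
$$\sum_{n=n_0}^Lo_n(a)^2\le Cm^2.\tag{A.1}$$

**Proof:** If $f$ is a scalar analytic function bounded by $1$ in the half plane, and $\mathcal S$ is a square of side $h$ standing on $\mathbb R$, then
$$\int_{\mathcal S}y|f'|^2\,dA\le Ch\tag{A.2}$$
[G.2, Ch. VI]. For $x\in J$, choose $a(x)\in J\cap g\mathbb Z$ within $g$ of $x$. With $\|\cdot\|_F$ denoting the Frobenius norm, the mean value inequality for $\Theta'$ gives
$$o_n(a(x))^2\le C\int_{|\zeta-x-ih_n|\le3h_n/4}\|\Theta'\|_F^2\,dA .$$
Sum over $n$ and integrate over $x\in J$. A given $\zeta$ contributes for a bounded number of $n$, each time for a set of $x$ of length at most $8y$. All such $\zeta$ lie in one square of side $2h_{n_0}$. Applying (A.2) to each entry bounds the integral by $Cm^2h_{n_0}$. Division by the length of $J$ completes the proof. ¤

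**Fact 3:** Let $a$ satisfy (A.1), and write $j=n-n_0+1$. There is a label such that, for $n_0\le n\le L$,
$$\|R_{a,n}-\Theta\|\le\delta_j/2\ \text{ on }B(a,n),\qquad\Big\|s_{a,n}-\sum_{n'=n_0}^n\lambda_{a,n'}(\Theta)\Big\|\le\delta_j/2.\tag{A.3}$$
A fixed procedure, independent of $\Theta$, recovers this label from $a$, $n_0$ and a string of $O(m^2L\log^2(m/\delta))$ bits.

**Proof:** Write $o_n=o_n(a)$, and expand $\Theta$ in powers of $\xi=2(\zeta-a-ih_n)/h_n$. The nonconstant coefficients have norm at most $o_n$, and $|\xi|\le1/5$ on $B(a,n)$. Truncate at degree
$$b_n=\lceil\log_2(2+o_n/\delta_j)\rceil,$$
and round the real and imaginary parts of all entries to multiples of $\delta_j/(8m)$. This gives $R_{a,n}$. Its error on $B(a,n)$ is at most
$$\tfrac14o_n5^{-b_n}+\tfrac54\cdot\tfrac18\delta_j\le\delta_j/2.$$
Round the sum in (A.3) in the same way to obtain $s_{a,n}$.

We encode the label in order of increasing $n$, using self-delimiting codes for integers. The degree and the nonconstant coefficients of $R_{a,n}$ take $O(m^2b_n(b_n+\log m))$ bits. The first constant coefficient takes $O(m^2\log(m/\delta_1))$ bits.

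The remaining data are encoded by differences. Since $\delta_j\le\delta_{j+1}\le4\delta_j$, the constant coefficient of $R_{a,n+1}$ is within $o_n+C\delta_j$ of that of $R_{a,n}$. It therefore takes $O(m^2(b_n+\log m))$ further bits. By (3.5), $s_{a,n}$ is within $C\delta_j$ of $s_{a,n-1}+\lambda_{a,n}(R_{a,n})$, where $s_{a,n_0-1}=0$. The decoder can compute this sum to accuracy $\delta_j$, so $s_{a,n}$ takes $O(m^2\log m)$ further bits.

It remains to bound $\sum b_n^2$. By (3.3),
$$\frac{o_n}{\delta_j}=\frac{\sqrt L\,o_n}{m}\cdot\frac m\delta\cdot\Big(\frac Lj\Big)^2.$$
Using $\log(1+t)\le t$ on the first factor, we obtain
$$b_n^2\le C\Big(\frac{L\,o_n^2}{m^2}+\log^2\frac m\delta+\log^2\frac Lj\Big).$$
By (A.1) the first terms sum to $O(L)$. The last terms sum to at most $L\int_0^1\log^2t\,dt=2L$. Hence $\sum b_n^2=O(L\log^2(m/\delta))$, as required. ¤

We now complete the proof. Generate the list by decoding all strings of the length allowed in Fact 3, for every $a$ and $n_0$. Discard ill formed strings and those giving a polynomial coefficient of norm greater than $3$. This takes the stated time.

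Construct $S_n$ from $S_{n-1}$ as follows. While some gap is longer than $3h_n/100$, use Fact 2 with $n_0=n$ to insert a point between $h_n/100$ and $2h_n/100$ from its left end. This yields a subdivision in which every cut satisfies (A.1) with $n_0=n(a)$. Give each cut its label from Fact 3.

For a cell $Q=[a,b]$ of level $n\ge1$, obtain $P_Q$ by truncating and rounding the Taylor series of $\Theta$ at $a+ih_n$. Its coefficients in the variable of (ii) have norm at most $1$. On the disc of radius $h_n/4$, the error is therefore as small a fraction of $\eta$ as we wish, once $C_1$ is large. This disc contains $B_Q$ and the corresponding sets for all children of $Q$.

Obtain $t_{Q,a}$ by rounding the sum in (A.3) to a lattice matrix. Obtain $U_a$ by rounding $\Theta(a)$ for $a<1$, and $U_1$ by rounding $\Theta(\infty)$. Both $\Theta(0)$ and $\Theta(\infty)$ are real.

By Fact 1, (3.2) and (3.4), $\Theta$ is within $\eta/5$ of $\Theta(\infty)$ for $|\zeta|\ge1/2$. For a leaf $Q$, its values on $B_Q$ are within $\eta/5$ of its value at either endpoint. These estimates, with $\Theta=\Theta^\sharp$, give the condition at infinity and (3.6a)–(3.6c). Conditions (3.6d) and (3.6e) follow from (A.3) and (3.5). Thus the patchwork is valid.

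Finally, put $U_{-a}=\bar U_a$. The polygon through the matrices $U_a$, continued by $U_1$ for $|x|\ge1$, is within $C\eta$ of $\Theta$ on $\mathbb R$. Its determinant therefore has winding number at most $k$. By symmetry, this winding number equals
$$\frac1\pi\sum_{\text{leaves }[a,b]}\operatorname{Im}\operatorname{tr}\log(U_a^{-1}U_b).\tag{A.4}$$
There are at most $100/h_L$ leaves, so the cost differs from (A.4) by at most $1/10$. ¤

## Appendix B: Proof of Proposition 3.2

Extend the patchwork to $[-1,0]$ by $P_{-Q}=P_Q^\sharp$ and $U_{-a}=\bar U_a$. Let $D$ be the orthogonal polar factor of $U_1$, so that $\|D-U_1\|\le C\eta$. Put $F_0=D$ and, for $1\le n\le L$,
$$F_n=(1-\chi_{-1}+\chi_1)D+\sum_{Q=[a,b]}(\chi_a-\chi_b)P_Q,$$
where the sum is over the cells of level $n$ in $[-1,1]$. The weights are nonnegative and sum to one.

On each leaf $[a,b]$, interpolate along the segment from $U_a$ to $U_b$, using a rescaled copy of $\chi$. Let $F_{L+1}(x)$ be the unitary polar factor of the interpolant, and put $F_{L+1}=D$ for $|x|\ge1$. Define
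$$F=\sum_{n=0}^{L+1}\psi_nF_n .$$
Then $F=F^\sharp$, $F$ is unitary on $\mathbb R$, and $F=D$ for $|\zeta|\ge3$. A piece $P_Q$ has positive weight only inside $B_Q$, where its norm is at most $3$. Hence $\|F\|\le3$. The first and second derivatives of $F$ are bounded by $(N/\delta)^{O(1)}$. The winding number of $\det F$ is (A.4), and so is within $1/10$ of the cost.

The weight $\chi_a-\chi_b$ of a cell is the sum of the weights of its children. Therefore (3.6a) and (3.6b) give
$$\|F_n-F_{n+1}\|\le C\eta\quad(h_{n+1}\le y\le h_n,\ 0\le n\le L),\qquad\|F'_{L+1}\|\le C\eta/h_L.\tag{B.1}$$

For $a\in\pm S_n$, let $\Delta_{a,n}$ be the piece of level $n$ to the right of $a$ minus the piece to its left. Outside $[-1,1]$ the piece is taken to be $D$. We count $0$ and $\pm1$ as cuts with $n(a)=1$. At age $j$,
$$\|\Delta_{a,n}\|\le C\delta_j\ \text{ on }B(a,n),\qquad\Big\|\sum_{n'=n(a)}^n\lambda_{a,n'}(\Delta_{a,n'})\Big\|\le C\delta_j.\tag{B.2}$$
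For $0<a<1$, this follows by summing (3.6e) on each side and comparing both sides with the label through (3.6d). The accumulated error is $O(L\eta)=O(\delta_1)$. For $a=0,1$ it follows from (3.6c) and (3.5), and for $a<0$ it follows by symmetry.

At any point only a bounded number of pieces have positive weight. By (B.1) and (B.2), each of them is within $C\delta$ of $F$ there. Together with (3.6a), this gives $v(\zeta,F(\zeta))\le C\delta$ wherever some $P_Q$ has positive weight.

Two regions remain. In the first, $F=D$ and $|\zeta|\ge1/2$, and we use (3.4) and the condition at infinity. In the second, $|x|\le1$ and $y\le h_{L+1}$. There $F$ is within $C\eta$ of a leaf piece evaluated at $x+ih_L$. By (3.2) and (3.4), moving the first argument of $v$ to that point changes $v$ by at most $\eta$. Thus $v(\zeta,F(\zeta))\le C\delta$ everywhere.

We now estimate $\alpha$ and $\beta$. Since the pieces are analytic,
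$$\bar\partial F=\mu^0+\sum_a\mu_a,\qquad\mu_a=\sum_{n=n(a)}^L\mu_{a,n},\qquad\mu_{a,n}=\psi_n\Delta_{a,n}\bar\partial\chi_a,$$
where $\mu^0$ collects the terms in which some $\psi_n$, or $F_{L+1}$, is differentiated.

By (B.1), $\mu^0$ is supported on $L+2$ horizontal strips of bounded length. The $n$th strip has thickness $O(h_n)$, and on it $\|\mu^0\|\le C\eta/h_n$. Its contribution to $|T|\mu^0$ is at most $C\eta(1+\log(1/h_n))\le C\eta L$. Hence
$$|T|\mu^0\le C\eta L^2.\tag{B.3}$$

Fix $\zeta\in\mathbb C$. For a cut $a$, put $r=|\zeta-a|$. The function $\mu_{a,n}$ is supported in $B(a,n)$ and bounded by $C\delta_j/h_n$. Consequently,
$$|T|\mu_{a,n}(\zeta)\le C\delta_j\min\{1,h_n/r\},\tag{B.4}$$
$$\|T\mu_{a,n}(\zeta)-\lambda_{a,n}(\Delta_{a,n})\|\le C\delta_j\,r/h_n\qquad\text{if }h_n\ge2r.\tag{B.5}$$
Let $j_a$ be the number of levels $n\in[n(a),L]$ with $h_n\ge2r$. At most $101$ points of $\pm S_n$ lie within $h_n/2$ of $\zeta$. Therefore
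$$j_a\le L,\qquad\sum_aj_a\le101L.\tag{B.6}$$

Suppose first that $j_a\ge1$. For ages $j\le j_a$, use (B.5) and the second inequality of (B.2). For greater ages, use (B.4). Since $\delta_j=\delta_1j^2$, we obtain
$$\|T\mu_a(\zeta)\|\le C\delta_{j_a}+C\sum_j\delta_j(0.99)^{|j-j_a|}\le C\delta_1j_a^2.$$
Using (B.4) alone gives $|T|\mu_a(\zeta)\le C\delta_1j_a^3$. By (B.6), the sums of these two bounds over all such cuts are at most $C\delta_1L^2$ and $C\delta_1L^3$, respectively.

If $j_a=0$, then $r>h_{n(a)}/2$, and (B.4) gives $|T|\mu_a(\zeta)\le C\delta_1h_{n(a)}/r$. The cuts with $n(a)=n$ lie in $[-1,1]$ and are at least $h_n/100$ apart. Those with $j_a=0$ therefore contribute at most $C\delta_1(1+\log(1/h_n))\le C\delta_1L$. Summing over $n$ gives $C\delta_1L^2$.

Combining these estimates with (B.3), we conclude that
$$\alpha\le C\delta_1L^2=C\delta/\sqrt L,\qquad\beta\le C\delta_1L^3=C\delta\sqrt L.$$
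¤

## Appendix C: A realization algorithm

We prove Proposition 3.3. By Proposition 3.2 and Lemma 3.1, $\hat X$ is real and stable, has order at most $k$, and satisfies $\|\hat X\|_\infty\le4$.

First, $\hat X$ can be evaluated to any accuracy $\vartheta\in(0,1)$ in time polynomial in $mN/(\delta\vartheta)$. Indeed, $\Omega$ is supported in $|\zeta|\le3$. For some $\Lambda_2=(N/\delta)^{O(1)}$, it is bounded by $\Lambda_2$ and has Lipschitz constant $\Lambda_2$ in each half plane. The operator $T$ maps functions bounded by one and supported in that disc to functions with bounded Hölder norm of exponent $1/2$.

Hence replacing the densities in $Z=T\Omega$ and in (3.1) by piecewise constant ones introduces errors of at most $\Lambda_2^{O(1)}\sqrt h$, where $h$ is the mesh of a square grid having $\mathbb R$ as a grid line. Equation (3.1) is a contraction with constant $1/2$. A grid of polynomial size and logarithmically many iterations therefore give $M$, and so $\hat\Theta=V_1V_2^{-1}$, to the required accuracy.

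As a function of $z$, $F$ has a Lipschitz constant $\Lambda_3=(N/\delta)^{O(1)}$, which we take to be an integer. Put
$$\rho=1-\delta/\Lambda_3,\qquad\vartheta=\delta(1-\rho)^2.$$
Since $\|\hat\Theta-F\|\le C\delta$, we have
$$\|\hat X(\rho^2\,\cdot)-\hat X\|_\infty\le C\delta.\tag{C.1}$$

**Algorithm C.1**

**Step 1:** Compute a polynomial $Y(z)=\sum_{t=0}^dY_tz^t$, with real rational coefficients, such that $\|Y-\hat X(\rho\,\cdot)\|_\infty\le\vartheta$.

**Step 2:** Form the realization $(\mathcal A,\mathcal B,\mathcal C,Y_0)$ of $Y$ whose state consists of the last $d$ inputs. Let $\mathcal H$ be the matrix with block rows $\mathcal C\mathcal A^t$, $0\le t<d$.

**Step 3:** Compute a rational orthogonal projection $\Pi$ of rank at most $k$ with $\|\mathcal H(I-\Pi)\|\le2\vartheta$.

**Step 4:** Return $X(z)=Y_0+\rho z\,\mathcal C(I-\rho z\Pi\mathcal A)^{-1}\Pi\mathcal B$. ¤

The Taylor coefficients of $\hat X(\rho\,\cdot)$ are bounded by $4\rho^t$. Step 1 therefore requires only a discrete Fourier transform of polynomially many approximate values.

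The matrix $\mathcal H$ is the Hankel matrix of $Y$. The Hankel operator of $\hat X(\rho\,\cdot)$ has rank at most $k$ and is within $\vartheta$ of that of $Y$. Thus $\sigma_{k+1}(\mathcal H)\le\vartheta$, and an approximate singular value decomposition performs Step 3 in polynomial time. Only a small residual is needed, so no gap between singular values is required.

Since $\|\mathcal A\|\le1$, the output is stable. Its state lies in the range of $\Pi$, so its order is at most $k$. Finally, $\|\mathcal B\|=1$ and
$$\mathcal C\mathcal A^t\mathcal B-\mathcal C(\Pi\mathcal A)^t\Pi\mathcal B=\sum_{s=0}^t\mathcal C\mathcal A^{t-s}(I-\Pi)(\mathcal A\Pi)^s\mathcal B .$$
Each term on the right has norm at most $2\vartheta$. Hence
$$\|X-Y(\rho\,\cdot)\|_\infty\le2\vartheta\sum_{t\ge0}(t+1)\rho^{t+1}\le2\delta.$$
With Step 1 and (C.1), this gives $\|X-\hat X\|_\infty\le C\delta$. ¤
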